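# Approximation Guarantees for Tree, Tour and Matching Facility Dispersion with Parameterised Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Facility Dispersion Problem asks for $p$ items that are as spread out as possible. When the distance satisfies $d(u,v)+d(v,z)\ge\alpha d(u,z)$, its Max Sum and Max Min variants have $2/\alpha$-approximation algorithms. We ask what happens to three other classical variants, which measure dispersion by the weight of a minimum spanning tree, a shortest tour or a minimum perfect matching of the selected items.

For every fixed $0<\alpha<1$, the farthest-point greedy algorithm has ratio $\Omega(p^{\log_2(1/\alpha)})$ on all three. We prove that each of them nevertheless has a deterministic polynomial-time constant-factor approximation for every fixed $0<\alpha\le1$. For trees the factor is $O(\alpha^{-2}\log(2/\alpha))$, and also $O(\alpha^{-1}\log p)$. The factors for tours and matchings are larger by $O(\alpha^{-2})$ and $O(\alpha^{-1})$, respectively. No factor below $2/\alpha$ is possible unless P = NP. If the distance is the $s$-th power of a metric, $s\ge1$, the factor for trees is $O(2^s s\log(s+1))$, against a lower bound of $2^s$.

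**Keywords:** diversity, facility dispersion, remote spanning tree, approximation algorithms, parameterised triangle inequality

## 1 Introduction

A search or summarisation system often has to return a few items that differ substantially from one another. A standard model for this task is *Facility Dispersion*: given pairwise distances, select $p$ items that maximise a measure of spread [5, 8].

Many useful dissimilarities, including the cosine distance, are not metrics. Sydow [16] studied dispersion under the *parameterised triangle inequality* ($\alpha$-PTI), which is weaker than the ordinary one when $\alpha<1$. He showed that the metric guarantee of 2 for Max Sum and Max Min becomes $2/\alpha$. He also pointed to the many other dispersion objectives of Chandra and Halldórsson [5], and noted that for the Travelling Salesman Problem the effect of $\alpha$ is less simple.

Three of those other objectives are themselves network problems. They score a selected set by its minimum spanning tree, its shortest tour or its minimum perfect matching. All three have constant-factor approximations in metrics [9, 13]. This suggests the following question.

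> *Do the network variants of Facility Dispersion keep a constant approximation factor when $\alpha$ drops below 1?*

Inserting $\alpha$ into the metric proofs does not answer it. The proofs for Max Sum and Max Min shortcut paths of two edges, whereas those for the network variants shortcut paths of unbounded length. In a metric, deleting points can at most double the weight of a minimum spanning tree. With squared distances, the points $0,1,\dots,n$ have a spanning tree of weight $n$, but the two end points alone need weight $n^2$. Thus for $\alpha<1$ the value of a solution depends on the gaps left by the rejected points, and these gaps may occur at many scales.

We answer the question positively, with an algorithm that selects the gaps explicitly. It surrounds groups of points by *moats* of rejected points, using one linear program for all scales.

### 1.1 Contributions

For $0<\alpha\le1$ we obtain:

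- a deterministic $O(\min\{\alpha^{-2}\log(2/\alpha),\ \alpha^{-1}\log p\})$-approximation for Tree Dispersion, improving to $O(2^s s\log(s+1))$ for the $s$-th power of a metric (Section 5.1);
- guarantees for Tour and Matching Dispersion that are larger by factors $O(\alpha^{-2})$ and $O(\alpha^{-1})$ (Sections 5.1 and 5.3);
- an example on which the farthest-point algorithm has a ratio polynomial in $p$, for every $\alpha<1$ (Section 5.2);
- a lower bound of $2/\alpha$ for all three problems unless P = NP, valid already for powers of metrics (Section 5.4).

The algorithms need neither the value of $\alpha$ nor a bound on the ratio of $p$ to the number of candidates. We do not determine the optimal dependence on $\alpha$, and the absolute constants are not optimised.

## 2 Related Work

We know of no earlier constant-factor guarantee for these three problems for any fixed $\alpha<1$.

### 2.1 Previous Work on Network Variants of Facility Dispersion

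Halldórsson, Iwano, Katoh and Tokuyama [9] studied the tree and tour variants as Remote-MST and Remote-TSP. In metrics, they proved that the farthest-point algorithm has ratios 4 and 3, and that ratios below 2 are NP-hard. For unrestricted distances, Remote-MST is as hard to approximate as Maximum Independent Set. Our lower bound is a routine extension of their metric one.

For metric Remote-Matching, Chandra and Halldórsson [5] gave a logarithmic factor. Mahabadi and Narayanan [13] gave a randomised constant factor when there are at least $3p$ candidates. We borrow their idea of using a random subset to make components odd.

### 2.2 Previous Work on Parameterising the Triangle Inequality

Sydow's guarantees [16] extend the metric results of [10, 14]. Max Sum under relaxed triangle inequalities has since been studied with matroid constraints [7]. Cevallos, Eisenbrand and Morell [4] gave approximation schemes for the clique, star and bipartition objectives on powers of doubling metrics. They remark that a property essential to their approach does not extend to trees and tours.

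For the Travelling Salesman Problem itself, see [1, 2]. We use the cube-of-a-tree construction from [1].

### 2.3 Previous Work on Packing Programs and Interdiction

The closest precedent for our linear program is the ball-packing relaxation of Bhaskara, Ghadiri, Mirrokni and Svensson [3] for metric Sum Min dispersion. We replace balls by arbitrary sets, which may be nested across scales. Moats are a classical source of lower bounds for network problems [11], and our analysis uses the heavy/light decomposition of [15].

In *spanning tree interdiction*, edges are removed within a budget to make the minimum spanning tree heavy [6, 17]. A factor of $2+\varepsilon$ was recently obtained in [12]. From [6, 17] we take the counting of components level by level, and the use of a minimum cut to cover a rounding loss. The objective there is monotone in the removed set. Ours is not, because a rejected point no longer has to be spanned.

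## 3 Facility Dispersion Problem

The input is a set $V$ of $n$ points, an integer $2\le p\le n$, and a symmetric distance $d$ with $d(u,v)=0$ exactly when $u=v$. Distances are rational numbers given in binary. We write $m=n-p$ for the number of rejected points, $d(v,A)=\min_{u\in A}d(v,u)$, and $d(F)$ for the weight of an edge set $F$.

### 3.1 Tree, Tour and Matching Dispersion

The task is to find a $p$-element set $P\subseteq V$ that maximises one of the following:

- $f_{MST}(P)$, the minimum weight of a spanning tree on $P$;
- $f_{TSP}(P)$, the minimum weight of a Hamiltonian cycle on $P$, for $p\ge3$;
- $f_{MAT}(P)$, the minimum weight of a perfect matching on $P$, for even $p$.

Only points of $P$ may be used in these structures.

The farthest-point algorithm *GMM* starts with a farthest pair and repeatedly adds a point farthest from the current set. In a metric, it gives a 2-approximation for maximising the minimum pairwise distance [14].

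The *$r$-components* of $S\subseteq V$ are the components of the graph on $S$ whose edges are the pairs at distance less than $r$. Let $\kappa_r(S)$ be their number. By Kruskal's algorithm,

$$\text{a minimum spanning tree of } S \text{ has exactly } \kappa_r(S)-1 \text{ edges of weight at least } r. \tag{1}$$

Let $L_q(S)$ be the total weight of the $q$ heaviest edges of that tree.

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances. The set $\mathcal R$ of *radii* consists of the numbers $2^jd_{\min}\le d_{\max}$ with $j=0,1,2,\dots$ Its size is polynomial in the input length. If a multiset $F$ of edges contains at least $n_r$ edges of weight at least $r$ for each $r\in\mathcal R$, then integration over the disjoint intervals $(r/2,r]$ gives

$$d(F)\ge\tfrac12\sum_{r\in\mathcal R}r\,n_r. \tag{2}$$

### 3.2 Islands and Moats

**Definition 1.** *Fix a point $o\in V$, the* anchor. *An* island *is a triple $I=(t_I,A_I,r_I)$ with* root *$t_I\in A_I\subseteq V$ and radius $r_I\in\mathcal R$, such that $d(o,A_I)\ge r_I$. Its* moat *is*

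$$M_I=\{v\in V\setminus A_I:\ d(v,A_I)<r_I\}.$$

*An island $J\ne I$* blocks *$I$ if $t_I\in M_J$, or if $r_I=r_J$ and $t_I\in A_J$. A family $\mathcal F$ of islands with a common anchor is* compatible *if none of them blocks another. Its* value *is $r(\mathcal F)=\sum_{I\in\mathcal F}r_I$.*

For a compatible family, put

$$T=\{o\}\cup\{t_I:I\in\mathcal F\},\qquad W=V\setminus\bigcup_{I\in\mathcal F}M_I.$$

No moat contains a root or the anchor, so $T\subseteq W$.

**Lemma 1.** *Let $\mathcal F$ be compatible and $T\subseteq S\subseteq W$. For $I\in\mathcal F$, let $D_I$ be the $r_I$-component of $S$ containing $t_I$. Then $o\notin D_I$, and the sets $D_I$ of islands with equal radii are disjoint. Moreover, $f_{MST}(S)\ge r(\mathcal F)/2$.*

*Proof.* An edge shorter than $r_I$ that leaves $A_I$ ends in $M_I$, which is disjoint from $S$. Hence $D_I\subseteq A_I$. The set $A_I$ contains neither the anchor nor the root of another island of the same radius. This proves the first two claims. It follows that $\kappa_r(S)-1$ is at least the number of islands of radius $r$, and (1) and (2) give the last claim. ♢

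### 3.3 Selecting Islands

Let $1\le q\le p-1$ and $b=\lfloor m/2\rfloor$. We seek at most $q$ compatible islands whose moats contain at most $b$ points in total. Give each island the cost

$$c_I=\frac{|M_I|}{b+1}+\frac1q.$$

A family of total cost at most 1 meets both limits.

Let $\bar r$ be the largest radius of an island with $|M_I|\le b$, over all anchors. It exists, because moats of radius $d_{\min}$ are empty. For an anchor $o$, consider the following program, with one variable $x_I\ge0$ for each island of radius at most $\bar r$:

$$\begin{aligned}
X_o=\max\ &\sum_I r_Ix_I\\
\text{subject to}\ &\sum_{I:\ v\in M_I}x_I\le1 &&\text{for all } v\in V, &&\text{(a)}\\
&\sum_{I:\ r_I=r,\ v\in A_I}x_I\le1 &&\text{for all } v\in V,\ r\in\mathcal R, &&\text{(b)}\\
&\sum_I c_Ix_I\le3. && &&\text{(c)}
\end{aligned}$$

Constraint (a) sums over all radii, while (b) treats each radius separately. Islands may therefore be nested, but their moats have to share the available points.

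**Lemma 2.** *One can compute in deterministic polynomial time:*

1. *the radius $\bar r$, with an island of that radius whose moat has at most $b$ points;*
2. *for each anchor $o$, a compatible family of cost at most 1 and value at least $X_o/14-\bar r$.*

The proof, in Section 8.1, uses no triangle inequality. The resulting algorithm is shown in Figure 1.

> INPUT: $V$, $d$, $p$ and an integer $1\le q\le p-1$
>
> OUTPUT: A compatible family of at most $q$ islands, with at most $\lfloor m/2\rfloor$ moat points
>
> 1. Choose an anchor and $q$ other points $t$. Form the family of islands $(t,\{t\},d_{\min})$.
> 2. Form the one-island family of radius $\bar r$ from Lemma 2(1).
> 3. For every anchor, form the family from Lemma 2(2).
> 4. Return a family of largest value among these, with its anchor.

**Fig. 1.** The algorithm ISLANDS

## 4 Parameterised Triangle Inequality

**Definition 2** ([16]). *The distance $d$ satisfies $\alpha$-PTI if $d(u,v)+d(v,z)\ge\alpha d(u,z)$ for all distinct $u,v,z\in V$.*

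From now on $0<\alpha\le1$, so the inequality also holds when points coincide. Put $\sigma=2/\alpha$. Then

$$d(u,v)<r\ \text{ and }\ d(v,z)<r\quad\Longrightarrow\quad d(u,z)<\sigma r. \tag{3}$$

By convexity, the $s$-th power of a metric, $s\ge1$, satisfies $\alpha$-PTI with $\alpha=2^{1-s}$, that is, with $\sigma=2^s$.

Our guarantees are stated in terms of

$$\Gamma=\min\{\sigma\log_2p,\ \ \sigma^2\lceil\log_2\sigma\rceil\}.$$

If $d$ is the $s$-th power of a metric and $\sigma=2^s$, we include a third term in this minimum, namely

$$e\,2^s\lceil s\log_2(s+1)\rceil.$$

In all cases $\Gamma\ge\sigma$.

### 4.1 Tours and Matchings versus Trees

We need two standard comparisons, which shortcut only paths of bounded length.

**Lemma 3.** *Let $d$ satisfy $\alpha$-PTI and let $S\subseteq V$.*

1. *If $|S|\ge3$, then $f_{MST}(S)\le f_{TSP}(S)\le2\alpha^{-2}f_{MST}(S)$.*
2. *If every component of a graph $(S,F)$ has an even number of vertices, then $f_{MAT}(S)\le d(F)/\alpha$.*

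*Proof.* (1) A tour contains a spanning tree. For the upper bound, walk around a rooted minimum spanning tree in depth-first order. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. Cyclically consecutive listed vertices are separated by at most three steps of the walk. Shortcutting these steps increases their weight by a factor of at most $\alpha^{-2}$, and the walk uses each tree edge twice.

(2) Take a rooted spanning tree of each component. Match a deepest leaf with a sibling if it has one, and with its parent otherwise. Delete the two vertices and repeat. The matched pairs are joined by edge-disjoint paths of at most two edges. ♢

## 5 Approximation Guarantees for the $\alpha$-PTI Case

The guarantees for all three problems rest on the following theorem. It is proved in Section 8.2.

**Theorem 1.** *Let $d$ satisfy $\alpha$-PTI with $0<\alpha\le1$, and let $1\le q\le p-1$. The family $\mathcal F$ returned by ISLANDS satisfies*

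$$L_q(O)\le57\,\Gamma\,r(\mathcal F)$$

*for every $p$-element set $O\subseteq V$.*

### 5.1 Guarantee for Tree and Tour Dispersion

**Theorem 2.** *Let $d$ satisfy $\alpha$-PTI with $0<\alpha\le1$. One can find in deterministic polynomial time a set that is a $114\,\Gamma$-approximation for Tree Dispersion and, if $p\ge3$, a $228\,\Gamma/\alpha^2$-approximation for Tour Dispersion.*

*Proof.* Run ISLANDS with $q=p-1$. Then $|T|\le p\le|W|$, so we may return any $p$-element set $P$ with $T\subseteq P\subseteq W$. By Theorem 1 and Lemma 1, every $p$-element set $O$ satisfies

$$f_{MST}(O)=L_{p-1}(O)\le57\,\Gamma\,r(\mathcal F)\le114\,\Gamma f_{MST}(P).$$

Lemma 3(1) gives the statement for tours. ♢

### 5.2 A Bad Example for the Farthest-Point Algorithm

**Proposition 1.** *For every fixed $0<\alpha<1$, the worst-case ratio of GMM under $\alpha$-PTI is $\Omega(p^{\log_2(1/\alpha)})$ for each of the three objectives, as $p$ runs through the powers of 2.*

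*Proof.* Let $s=\log_2(2/\alpha)$ and let $p\ge4$ be a power of 2. Take $V=\{0,1,\dots,4p\}$ and $d(u,v)=|u-v|^s$.

GMM starts with $0$ and $4p$ and then repeatedly bisects a longest gap. Its first $p/2+1$ points are the multiples of 8, so consecutive points of its output differ by at most 8. Consider the tour that goes right through every second selected point and returns through the others. It has weight at most $16^sp$, and it contains a spanning tree and a perfect matching. Hence all three objectives are at most $16^sp$.

On the set $\{0,1,\dots,p-2,4p\}$, every edge at $4p$ has weight at least $(3p)^s$. The ratio is therefore at least $(3/16)^sp^{s-1}$. ♢

### 5.3 Guarantee for Matching Dispersion

A gap makes a matching expensive when it encloses an odd number of selected points. ISLANDS uses only half of the $m$ rejections, and we use the rest to adjust parities.

When $m$ is small, there is a second source of weight. Changing a few points may force the matching to be rearranged along long paths. To capture this, let $\delta_S$ denote the shortest-path metric of the complete graph on $S$ with weights $d$. Figure 2 combines the two ideas. The case $p=n$ is trivial.

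> INPUT: $V$, $d$ and an even number $2\le p<n$
>
> OUTPUT: A $p$-element subset of $V$
>
> 1. Run ISLANDS with $q=\lceil\min\{m,p\}/2\rceil$. For $I\in\mathcal F$, let $D_I$ be the $r_I$-component of $W$ containing $t_I$.
> 2. Find $Y\subseteq T$ of even size such that the islands with $|D_I\cap Y|$ odd have total radius at least $r(\mathcal F)/2$.
> 3. Split $Y$ into equal halves $Y_1,Y_2$, and choose $B\subseteq W\setminus Y$ of size $p-|Y|/2$. Record $B\cup Y_1$ and $B\cup Y_2$.
> 4. If $p>3m$, select $2m$ points by GMM in the metric $\delta_V$ and split them into equal halves $Z_1,Z_2$. Record $V\setminus Z_1$ and $V\setminus Z_2$.
> 5. Return a recorded set with the largest $f_{MAT}$.

**Fig. 2.** The algorithm for Matching Dispersion

**Theorem 3.** *Let $d$ satisfy $\alpha$-PTI with $0<\alpha\le1$, and let $p<n$ be even. The algorithm in Figure 2 can be implemented in deterministic polynomial time and is an $O(\Gamma/\alpha)$-approximation for Matching Dispersion.*

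The proof is in Section 8.3.

### 5.4 Lower Bound

**Theorem 4.** *Fix $0<\alpha\le1$ and $1\le\beta<2/\alpha$. Unless P = NP, none of the three problems has a polynomial-time $\beta$-approximation under $\alpha$-PTI. This remains true when $d$ is the $s$-th power of a metric, where $2^s=2/\alpha$.*

*Proof.* For every fixed $\varepsilon>0$, it is NP-hard to distinguish graphs with an independent set of size $p$ from graphs with none larger than $\varepsilon p$ [18]. By taking four disjoint copies, we may assume that $p$ is even and at least 4.

Choose a rational $g$ with $\beta<g\le2/\alpha$. Give the edges of the graph distance 1 and the non-edges distance $g$. This is the $s$-th power of a metric with values in $[1,2]$. Let $k\ge p/2$ be the number of edges of a tree, tour or matching on $p$ points, according to the objective $f$.

Let $P$ be the output of a $\beta$-approximation. Partition $P$ into paths of the graph, starting from single vertices and merging two paths whenever they have adjacent ends. Suppose that $c$ paths remain. Taking one end of each gives an independent set of size $c$. Joining the paths into a tour, which contains a spanning tree and a perfect matching, shows that $f(P)\le k+gc$.

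If the graph has an independent set of size $p$, then $f(P)\ge gk/\beta$. Hence $c\ge(p/2)(1/\beta-1/g)$, which exceeds $\varepsilon p$ for a sufficiently small fixed $\varepsilon$. In the other case $c\le\varepsilon p$. So $c$ distinguishes the two cases. ♢

For Tree Dispersion, Theorems 2 and 4 determine the best factor up to $O(\log p)$ in general, and up to $O(s\log(s+1))$ for $s$-th powers of metrics.

## 6 Practical Applications

### 6.1 Cosine and Squared Euclidean Distances

Squared Euclidean distance satisfies $\frac12$-PTI. So does the cosine distance between distinct unit vectors, which equals $\frac12\|u-v\|^2$. In both cases $\Gamma\le32$, so all three problems have constant-factor approximations that do not depend on the dimension. In contrast, Proposition 1 shows that GMM can lose a factor $\Omega(p)$ for squared distances on a line.

### 6.2 Result Diversification

Let $w\ge0$ be a relevance score, $w(P)=\sum_{v\in P}w(v)$, and $\lambda>0$. Following [8], put $d'(u,v)=w(u)+w(v)+\lambda d(u,v)$ for $u\ne v$. If $d$ satisfies $\alpha$-PTI with $\alpha\le1$, then so does $d'$ [16, Lemma 2].

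Under $d'$, the matching and tour objectives become $w(P)+\lambda f_{MAT}(P)$ and $2w(P)+\lambda f_{TSP}(P)$. Theorems 2 and 3 therefore apply to these, with $\Gamma$ given by its first two terms. For $w(P)+\lambda f_{MST}(P)$, take the better of the set from Theorem 2 and the $p$ most relevant items. This gives the factor $114\,\Gamma+1$.

## 7 Conclusions and Future Work

Tree, Tour and Matching Dispersion remain approximable within a constant for every fixed $\alpha>0$, although the farthest-point algorithm loses its constant guarantee as soon as $\alpha<1$.

The optimal dependence on $\alpha$ remains open. For trees, it lies between $2/\alpha$ and $O(\alpha^{-2}\log(2/\alpha))$. The extra loss in our analysis arises because one rejected point can lie in moats of many radii, and the program pays for it each time. A relaxation that pays only once might give $O(1/\alpha)$. It would also be useful to have a fast combinatorial algorithm with small constants.

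## 8 Appendix: Proofs

### 8.1 Proof of Lemma 2 from Section 3.3

**Computing $\bar r$.** Fix $r\in\mathcal R$ and points $t,o$ with $d(t,o)\ge r$. Let $G_r$ be the graph on $V$ of pairs at distance less than $r$.

The moat of an island $(t,A,r)$ with anchor $o$ separates $t$ from $o$ in $G_r$. Conversely, suppose that $Z\subseteq V\setminus\{t,o\}$ separates them. The component $A$ of $t$ in $G_r-Z$ then defines an island whose moat is contained in $Z$. Computing minimum vertex cuts for all $r,t,o$ proves part 1.

**Solving the program.** Fix $o$. For each root $t$ and radius $r\le\bar r$, introduce nonnegative variables $y_v^{t,r}$ and $z_v^{t,r}$ for $v\in V$. They represent the total $x$-weight of islands with this root and radius that have $v\in A_I$ and $v\in M_I$, respectively. Omitting superscripts, impose

$$y_o=z_o=0,\qquad y_v\le y_t,\qquad y_u\le y_v+z_v\ \text{ whenever } d(u,v)<r.$$

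The total weight of these islands is $y_t$. The objective and constraints (a)–(c) are therefore linear in $y$ and $z$, and we obtain a program of polynomial size. Every feasible $x$ gives a feasible $(y,z)$ of the same value.

Conversely, let $(y,z)$ be feasible. For each $t,r$ and $0\le\eta<y_t$, consider the island $(t,\{v:y_v>\eta\},r)$. It respects the anchor, because $d(u,o)<r$ forces $y_u=0$. At most $n$ different islands arise for each $t,r$. Give each one a weight equal to the length of its interval of values $\eta$.

These islands have total weight $y_t$, and those with $v\in A_I$ have weight $y_v$. A point $v$ lies in the moat exactly when

$$y_v\le\eta<\max\{y_u:d(u,v)<r\},$$

and this interval has length at most $z_v$. We thus obtain a feasible $x$ of the same value. In particular, an optimal $x$ with polynomial support can be found in polynomial time.

**Rounding.** Put $\lambda=X_o/14$. For variables $\xi_I\in[0,1]$ indexed by the support of $x$, define

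$$\Psi(\xi)=\sum_I(r_I-\lambda c_I)\xi_I-\sum_I\ \sum_{J\text{ blocks }I}r_I\xi_I\xi_J.$$

By (a) and (b), the islands blocking a given island have total $x$-weight at most 2. Together with (c), this gives

$$\Psi(x/4)\ge\frac{X_o}4-\frac{3\lambda}4-\frac{X_o}8=\lambda.$$

The function $\Psi$ is affine in each variable. We can therefore move the variables to 0 or 1, one at a time, without decreasing it.

Let $\mathcal G$ consist of the islands with $\xi_I=1$ that are blocked by no island with $\xi_J=1$. This family is compatible. The second sum in $\Psi$ is at least the total radius of the discarded islands. Writing $c(\mathcal G)$ for the total cost, we get

$$r(\mathcal G)-\lambda c(\mathcal G)\ge\Psi(\xi)\ge\lambda.$$

If $c(\mathcal G)\le1$, return $\mathcal G$, which has value at least $\lambda$. Otherwise, sort $\mathcal G$ by nonincreasing $r_I/c_I$ and take the shortest prefix of cost greater than 1. Its ratio of value to cost is at least $r(\mathcal G)/c(\mathcal G)\ge\lambda$, so its value is at least $\lambda$. Removing its last island leaves a compatible family of cost at most 1 and value at least $\lambda-\bar r$. ♢

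### 8.2 Proof of Theorem 1 from Section 5

Fix a $p$-element set $O$. We shall turn the heaviest edges of its minimum spanning tree into a feasible solution of the program. We first check that the restriction to radii at most $\bar r$ does no harm.

**Lemma 4.** *If $r\in\mathcal R$ and $\kappa_{\sigma r}(O)\ge2$, then $r\le\bar r$.*

*Proof.* Split $O$ into nonempty sets $C,C'$ at distance at least $\sigma r$. Each defines an island of radius $r$, anchored in the other. By (3), no point is at distance less than $r$ from both sets. The two moats are thus disjoint subsets of $V\setminus O$, and one of them has at most $\lfloor m/2\rfloor$ points. ♢

**Parameters.** Choose the term that attains $\Gamma$, and define $\gamma,\theta,h$ as follows.

| Term of $\Gamma$ | $\gamma$ | $\theta$ | $h$ |
|---|---|---|---|
| first | $1$ | not used | $\log_2p$ |
| second | $\sigma$ | $1$ | $\lceil\log_2(\gamma/\theta)\rceil$ |
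| third | $(1+1/s)^s$ | $s^{-s}$ | $\lceil\log_2(\gamma/\theta)\rceil$ |

Put $K=\sigma\gamma$. In each case $h\ge1$ and $Kh\le\Gamma$. In the second and third cases, $\theta\le1<\gamma$ and

$$d(u,v)<\theta r\ \text{ and }\ d(v,z)<r\quad\Longrightarrow\quad d(u,z)<\gamma r. \tag{4}$$

This is (3) in the second case. In the third, it is the triangle inequality for $d^{1/s}$.

**Light components.** Let $r=2^jd_{\min}$ with $j\ge0$. Every $2Kr$-component of $O$ is a union of $Kr$-components. Call one of the largest of these *heavy* and the others *light*.

The number of light $Kr$-components is $\kappa_{Kr}(O)-\kappa_{2Kr}(O)$. By (1), this equals the number of tree edges with weight in $[Kr,2Kr)$. We may therefore assign to each tree edge of weight at least $Kd_{\min}$ its own pair $(C,r)$, where $C$ is a light $Kr$-component and the edge has weight in $[Kr,2Kr)$.

Keep only the pairs assigned to edges among the $q$ heaviest. Each remaining edge among those $q$ weighs less than $Kd_{\min}$, so

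$$L_q(O)\le Kq\,d_{\min}+2K\sum_{\text{kept }(C,r)}r. \tag{5}$$

Every kept radius belongs to $\mathcal R$. Since $K\ge\sigma$, it is at most $\bar r$ by Lemma 4.

Start at a scale where $O$ is a single component, and descend through heavy components to $r=d_{\min}$. Choose the anchor $o$ in the last of them. Then $o$ belongs to no light component.

Whenever the component containing a point is light, the component containing it at the next scale is at least twice as large. Each point of $O$ therefore belongs to $C$ for at most $\log_2p$ kept pairs.

**Islands.** For each kept pair $(C,r)$, choose a root in $C$ and use radius $r$. In the first case set $A=C$. In the other two cases set

$$A=\{v\in V:d(v,C)<\theta r\}.$$

Let $M$ be the moat. By the definition of a moat, or by (4), every $v\in A\cup M$ satisfies $d(v,C)<\gamma r$.

For each $v\in V$, fix a nearest point $\pi(v)\in O$. If $v\in A\cup M$, then both $\pi(v)$ and some point of $C$ are at distance less than $\gamma r$ from $v$. By (3), they are at distance less than $Kr$ from each other. As $C$ is a $Kr$-component of $O$, we conclude that

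$$v\in A\cup M\quad\Longrightarrow\quad\pi(v)\in C. \tag{6}$$

This has three consequences.

- Since $\pi(o)=o\notin C$, we have an island with anchor $o$.
- The moat avoids $O$, because a point of $O$ in $A\cup M$ lies in $C\subseteq A$.
- The sets $A\cup M$ of different islands with the same radius are disjoint.

Next we show that each point $v$ lies in at most $h$ moats. In the first case, this follows from (6) and the bound of $\log_2p$ applied to $\pi(v)$. In the other cases, (6) shows that $v\in M$ implies $d(v,O)=d(v,C)$, and hence

$$\theta r\le d(v,O)<\gamma r.$$

At most $\lceil\log_2(\gamma/\theta)\rceil=h$ radii satisfy these inequalities, and each radius contributes at most one moat.

**Feasibility.** Set $x_I=1/h$ for these islands and $x_I=0$ for all others. Constraints (a) and (b) follow from the preceding observations. There are at most $q$ islands. Their moats lie in $V\setminus O$ and cover each point at most $h$ times, so

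$$\sum_Ic_Ix_I\le\frac1h\left(\frac{hm}{b+1}+1\right)\le3.$$

Thus (c) holds too, and (5) gives

$$L_q(O)\le Kq\,d_{\min}+2KhX_o.$$

Steps 1, 2 and 3 of ISLANDS ensure that $r(\mathcal F)$ is at least $q\,d_{\min}$, $\bar r$ and $X_o/14-\bar r$, respectively. Hence $X_o\le28\,r(\mathcal F)$, and

$$L_q(O)\le(K+56Kh)\,r(\mathcal F)\le57\,\Gamma\,r(\mathcal F).\qquad ♢$$

### 8.3 Proof of Theorem 3 from Section 5.3

Let $P$ be the output, let $a=f_{MAT}(P)$, and let $O$ be an optimal solution.

**Steps 1–3 are well defined.** We have $1\le q\le p/2\le p-1$. Put each point of $T\setminus\{o\}$ into $Y$ independently with probability $1/2$, and add $o$ if this is needed to make $|Y|$ even. By Lemma 1, $D_I$ contains $t_I$ but not $o$. So $|D_I\cap Y|$ is odd with probability $1/2$.

After some of the choices are fixed, this probability is $0$, $1/2$ or $1$, and is easy to compute. The method of conditional expectations therefore finds the set required in Step 2.

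Since $|Y|\le q+1$, we have $|Y|/2\le q$. Also $|W|\ge p+\lceil m/2\rceil\ge p+q$. Hence the set $B$ in Step 3 exists. GMM and minimum-weight perfect matching run in polynomial time, so the whole algorithm does.

**Lemma 5.** $L_q(O)\le912\,\Gamma a$.

*Proof.* Take minimum perfect matchings of $B\cup Y_1$ and $B\cup Y_2$. If $|D_I\cap Y|$ is odd, then one of these two sets meets $D_I$ in an odd number of points. Its matching has an edge from $D_I$ to $W\setminus D_I$, and this edge has weight at least $r_I$.

For a fixed radius the sets $D_I$ are disjoint, so one edge leaves at most two of them. By (2), the two matchings have total weight at least

$$\frac14\sum_{I:\ |D_I\cap Y|\text{ odd}}r_I\ \ge\ \frac{r(\mathcal F)}8.$$

Thus $r(\mathcal F)\le16a$. Theorem 1 completes the proof. ♢

For the analysis, choose a set $N\subseteq O$ of $\min\{p,3m\}$ points, by repeatedly adding a point farthest from the current set in the metric $\delta_O$. Put

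$$\tau=\max_{v\in O}\delta_O(v,N).$$

Distinct points of $N$ are at $\delta_O$-distance at least $\tau$.

**Lemma 6.** $m\tau\le4\sigma a$.

*Proof.* If $p\le3m$, then $N=O$ and $\tau=0$. Assume that $p>3m$, so that $|N|=3m$.

Say that $t\in N$ *reaches* $z\in V\setminus O$ if

$$\delta_O(t,u)+d(u,z)<\tau/\sigma\quad\text{for some }u\in O.$$

Suppose that distinct $t,t'\in N$ reach the same point $z$, through $u$ and $u'$. Since $\alpha\le1$,

$$\delta_O(t,t')\le\delta_O(t,u)+\frac{d(u,z)+d(z,u')}{\alpha}+\delta_O(u',t')<\frac{2\tau}{\alpha\sigma}=\tau,$$

which is impossible. There are only $m$ points outside $O$, so at least $2m$ points of $N$ reach nothing.

A path of weight less than $\tau/\sigma$ starting at such a point cannot leave $O$. It therefore cannot end at another point of $N$. We have found $2m$ points at pairwise $\delta_V$-distance at least $\tau/\sigma$. By the guarantee of GMM, the points of $Z_1\cup Z_2$ are at pairwise $\delta_V$-distance at least $\tau/(2\sigma)$.

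Take minimum perfect matchings of $V\setminus Z_1$ and $V\setminus Z_2$. Their union, as a multigraph, has degree 1 on $Z_1\cup Z_2$ and degree 2 elsewhere. It thus contains $m$ edge-disjoint paths that pair up the points of $Z_1\cup Z_2$. Hence $2a\ge m\tau/(2\sigma)$. ♢

**Bounding the optimum.** We construct a light graph on $O$ whose components all have even size.

Assign each $v\in O$ to a $\delta_O$-nearest point of $N$, and fix a path $Q_v$ in $O$ of weight at most $\tau$ leading to that point. The assignment partitions $O$ into $|N|$ cells. Define three edge sets.

- $F_1$ consists of the edges of a minimum perfect matching of $P$ that have both ends in $O$. Then $d(F_1)\le a$. Let $U$ be the set of points of $O$ not covered by $F_1$. We have $|U|\le|O\setminus P|+|P\setminus O|\le2m$.

- $F_2$ consists of $|N|-1$ edges of a minimum spanning tree of $O$ that form a spanning tree after each cell is contracted. Since $|N|\le3\min\{m,p\}\le6q$, we have $d(F_2)\le6L_q(O)$.

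- $F_3$ is the union of the paths $Q_v$ over all $v\in U$ and all ends $v$ of edges in $F_2$. There are at most $2m+6m$ such paths, so $d(F_3)\le8m\tau$.

In the graph $(O,F_1\cup F_2\cup F_3)$, one component contains all of $N$ and $U$. Every other component avoids $U$, so it is perfectly matched by $F_1$ and has even size. Since $p$ is even, the component containing $N$ has even size as well.

Lemmas 3(2), 5 and 6, together with $\Gamma\ge\sigma\ge2$, now give

$$f_{MAT}(O)\le\frac{a+6L_q(O)+8m\tau}{\alpha}\le\frac{1+5472\,\Gamma+32\sigma}{\alpha}\,a\le\frac{5505\,\Gamma}{\alpha}\,a.\qquad ♢$$
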